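\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Rpos}{\mathbb{R}_{\geq 0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lab}{\mathcal{L}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\Split}{\mathrm{Split}}
\newcommand{\Phase}{\mathrm{Phase}}
\newcommand{\Acc}{\mathrm{Acc}}

\title{Parameter Synthesis up to Any Tolerance for\\ Multi-Weighted Games and Branching Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study parameter synthesis for turn-based parity games in which several non-negative weights are accumulated, reset independently and compared with positive bounds. Weights, rates of growth and bounds may all depend on unbounded parameters, and no assumption is made on cycles. Exact synthesis is undecidable. We prove that an arbitrarily small relative tolerance on the bounds removes this obstacle. For rational tolerances $\eps_1<\eps_2$, one can compute a semialgebraic set that contains all valuations winning with tolerance $\eps_1$, and only valuations winning with tolerance $\eps_2$. As a consequence, the least branching simulation distance from a parametric specification with positive target weights to a parametric system can be computed to any precision, even when several weights are observed over overlapping windows of unbounded length. The proof shows that light cycles can be scaled up with an error that stays small along plays of any length. The resulting algorithm is non-elementary.
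\end{abstract}

\section{Introduction}
Models of embedded systems usually record several quantities, such as time, energy and processor usage. These are rarely known exactly, which has motivated behavioral distances in place of Boolean preorders \cite{TFL}. Exact analysis is also limited: reachability becomes undecidable when clocks may be stopped \cite{HKPV}. Positive results have been obtained by bounding the time horizon \cite{BDGORW,VO}, by resetting a variable whenever its rate changes \cite{FK}, and by allowing a gap in one-player problems with costs and rewards that are never reset \cite{FSSW}.

A second line of work replaces unknown quantities by \emph{parameters}. For parametric timed automata it is undecidable whether a good valuation exists \cite{AHV,Andre}. Terminating under-approximations are available for bounded parameter domains \cite{ALR}, while current procedures for general parametric timed games converge only in the limit \cite{DPP}. Unbounded counters with resets are handled by the theory of cost games \cite{CL}, which concerns the existence of bounds and not their size. Comparison up to a factor $1+\eps$ was achieved by Colcombet and Daviaud \cite{CD} for distance automata, which have one counter and no resets. Foshammer, Larsen and Mariegaard \cite{FLM} combined distances and parameters. They match a weighted transition by a sequence of transitions, measure the \emph{relative} deviation of the weights, and ask for valuations that make it small. They solve this problem for one weight, when only the simulating system is parametric and each of its cycles contains a positive constant weight.

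In this paper we show that relative deviation makes parameter synthesis possible for a much wider class of systems. Consider a specification $s$ and a system $t$ with two weights, time and energy, where $s'$ and $t'$ are final states:
\[
s\to_{(p,r)}s' \qquad\text{and}\qquad t\to_{(1,q)}t,\quad t\to_{(0,0)}t'.
\]
An exact match requires that $p$ is an integer and $r=pq$, so exact synthesis leads directly to Diophantine equations. A small relative deviation makes integrality irrelevant for large $p$, and a polynomial condition remains. Suppose now that time is checked after every request, whereas energy is checked only at a recharge. A match then depends on the weight carried over from earlier matches, and simulation becomes a game in which an adversary moves arbitrarily often between two checks. The number of relevant loop iterations has no bound that is valid for all valuations.

Our main result, Theorem~\ref{thm:main}, is that the winning valuations of such games can be computed up to any positive gap in tolerance. It holds for turn-based parity games with any number of non-negative, resettable weights, in discrete or dense time, where each guard compares single variables with positive bounds. Turn-based parametric timed and stopwatch games with such guards are special cases. We are not aware of an earlier result of this precision that covers two players, independent resettable weights and unbounded parameters together. The tolerance applies to every guard, so we do not subsume \cite{FSSW,VO}, where clock guards remain exact.

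The main tool is an acceleration lemma: when a play first closes a light cycle, that cycle may be charged as if it had been repeated many times. Unfolding a game up to its first cycle is a classical idea \cite{EM,AR}, and it has been used for multi-dimensional energy games in \cite{JLS}. Our strategy transfer works for either player and preserves the parity outcome. Its error depends neither on the length of the play nor on how light the cycles are.

Section~\ref{sec:prelim} defines the models. Section~\ref{sec:fixed} approximates a game with fixed weights by a finite game whose size is bounded independently of the weights. Section~\ref{sec:param} lifts this to parametric games, Section~\ref{sec:dist} treats the simulation distance, and Section~\ref{sec:conc} lists open problems.

\section{Preliminaries}\label{sec:prelim}
Let $[k]=\{1,\dots,k\}$. For $x\in\Rpos^k$ we write $x\wedge1$ for the vector with entries $\min(x_i,1)$, and $x[R:=0]$ for $x$ with the entries in $R\subseteq[k]$ set to zero. The maximum norm is denoted by $\|\cdot\|$.

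Fix a finite set $\mathcal P$ of parameters. A \emph{valuation} is a map $v:\mathcal P\to\Rpos$, and a \emph{weight expression} is a polynomial over $\mathcal P$ with non-negative rational coefficients. A set is \emph{semialgebraic} if it is defined by a Boolean combination of polynomial inequalities with rational coefficients. Such sets are effectively closed under first-order definitions, their emptiness is decidable, and an algebraic point of a non-empty one can be computed \cite{BPR}. A \emph{step function} takes finitely many values, all rational, each on a semialgebraic set.

\begin{definition}[Parametric Multi-Weighted Kripke Structure]
A \emph{system} is a tuple $(T,AP,\lab,\to)$ with a finite set of states $T$, a labelling $\lab:T\to2^{AP}$ and finitely many transitions $t\to_u t'$, where $u$ is a vector of $k$ weight expressions. A \emph{specification} $(S,AP,\lab,\to)$ is defined in the same way, except that in a transition $s\to_b s'$ some entries of $b$ may be $\bot$. We let $\obs(b)=\{i\mid b_i\neq\bot\}$ and call these entries \emph{targets}. A valuation is \emph{admissible} if it makes all targets positive.
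\end{definition}

A target $b_i$ prescribes the amount of weight $i$ that the system accumulates since that weight was last observed. An entry $\bot$ postpones the observation. In \cite{FLM}, an intermediate state of a matching sequence is compared with the specification afresh, and the weight spent in reaching it is forgotten. To allow both this convention and its opposite, we fix a set $J\subseteq[k]$ of weights that are forgotten.

\begin{definition}[Multi-Weighted Branching $\eps$-Simulation]\label{def:sim}
Fix an admissible valuation $v$ and $\eps\geq0$. A relation $R\subseteq S\times T\times\Rpos^k$ is an \emph{$\eps$-simulation} if the following holds for all $(s,t,x)\in R$. We have $\lab(s)=\lab(t)$, and for every $s\to_b s'$ there is a sequence $t=t_0\to_{u_1}\cdots\to_{u_n}t_n$, $n\geq0$, such that, with $x^l=x+u_1+\dots+u_l$,
\begin{enumerate}
\item $|x^n_i-b_i|\leq\eps b_i$ for all $i\in\obs(b)$,
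\item $(s',t_n,x^n[\obs(b):=0])\in R$, and
\item $(s,t_l,x^l[J:=0])\in R$ for $0<l<n$.
\end{enumerate}
We write $s\leq^v_\eps t$ if $(s,t,0)$ belongs to an $\eps$-simulation. The \emph{distance} is $d_v(s,t)=\inf\{\eps\mid s\leq^v_\eps t\}$, with $\inf\emptyset=\infty$.
\end{definition}

For $k=1$, $J=\{1\}$ and no entries $\bot$, these are the simulation and the distance of \cite{FLM}. We will treat them as an instance of the following games.

\begin{definition}[Guarded Game]\label{def:guarded}
A \emph{guarded game} is a finite directed multigraph with an initial vertex. Each vertex belongs to the \emph{controller} or to the \emph{environment}. An edge $e$ carries
\begin{itemize}
\item a weight $w(e)$ and a rate $r(e)$, both vectors of $k$ weight expressions,
\item a guard, which is a conjunction of atoms $x_i\leq b$ and $x_i\geq b$ whose bounds $b$ are weight expressions,
\item a reset set $\rho(e)\subseteq[k]$ and a priority in $\mathbb N$.
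\end{itemize}
A valuation is \emph{admissible} if it makes all bounds positive. A play starts with $x=0$. The owner of the current vertex chooses an outgoing edge $e$ and a delay $\tau\geq0$ such that $y=x+w(e)+\tau r(e)$ satisfies the guard, and $x$ becomes $y[\rho(e):=0]$. A player who cannot move loses. The controller wins an infinite play if the largest priority seen infinitely often is even.

With \emph{tolerance} $\eps\in\mathbb R$, the atoms on the controller's edges are read as $x_i\leq(1+\eps)b$ and $x_i\geq(1-\eps)b$. On the environment's edges, $\eps$ is replaced by $-\eps$. We write $\Win_\eps$ for the set of admissible valuations under which the controller has a winning strategy with tolerance $\eps$.
\end{definition}

The sets $\Win_\eps$ grow with $\eps$, and $\Win_0$ is the exact solution. Zero rates give discrete multi-weighted games. Zero weights give timed games if all rates are $1$, and stopwatch games if the rates are $0$ or $1$. Infinite plays are judged by their priorities alone, so time divergence is not built in.

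\section{Approximating Games with Fixed Weights}\label{sec:fixed}
We first consider games with real weights and no delays, in which guards are replaced by continuous payoffs.

\begin{definition}[Accumulator Game]
An \emph{accumulator game} $G$ is a finite directed multigraph with an initial vertex. Vertices without outgoing edges are \emph{terminal}, and every other vertex belongs to Max or to Min. An edge $e$ has a weight $w(e)\in\Rpos^k$, a reset set $\rho(e)$ and a priority. It changes the vector $x$ of \emph{accumulators}, initially $0$, to $(x+w(e))[\rho(e):=0]$.

An infinite play pays $1$ to Max if the largest priority seen infinitely often is even, and $0$ otherwise. A play ending in a terminal vertex $q$ pays $g_q(x)\in[0,1]$, where $g_q$ maps rational vectors computably to rationals and
\[
|g_q(x)-g_q(y)|\leq\|(x\wedge1)-(y\wedge1)\|.
\]
\end{definition}

By Borel determinacy \cite{Martin}, the supremum of the payoffs that Max can guarantee equals the infimum of those that Min can guarantee. We denote it by $\val(G)$.

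An edge is \emph{active} if its weight is not zero. A game \emph{has rank $j$} if every closed walk containing an active edge resets at least $j$ different accumulators. Every game has rank $0$. Two occurrences of the same active edge on a walk delimit a closed walk containing that edge. Hence:
\begin{quote}
(R) In a game of rank $j$ with $m$ edges, a walk that resets fewer than $j$ accumulators has at most $m$ occurrences of active edges.
\end{quote}
At rank $k+1$ this applies to all walks, so the weights can simply be rounded. Our aim is to raise the rank one step at a time.

We use three constructions. Each equips the vertices with a finite memory that is updated deterministically, so every edge leaving a vertex has one \emph{copy} for each memory value at that vertex. Only reachable vertices are kept. Owners and priorities are inherited, and so are weights, resets and payoffs unless we say otherwise. Plays of the old and the new game correspond bijectively, and closed walks project to closed walks. Copies of inactive edges will be inactive, and reset sets will never shrink. All three constructions therefore preserve rank $j$.

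The first construction moves the coarse part of the accumulators into the memory.

\begin{definition}[Splitting]
Let $N\geq1$ be an integer, and put $a(e)_i=\lfloor N\min(w(e)_i,1)\rfloor/N$. The game $\Split_N(G)$ has memory $c\in\{0,\frac1N,\dots,1\}^k$, initially $0$. The copy of $e$ at $c$ has new memory, reset set and weight
\[
c'=((c+a(e))\wedge1)[\rho(e):=0],\qquad \rho'=\rho(e)\cup\{i\mid c'_i=1\},\qquad (w(e)-a(e))[\rho':=0].
\]
The payoff function of a terminal vertex $(q,c)$ is $y\mapsto g_q(c+y)$.
\end{definition}

\begin{lemma}\label{lem:split}
$\Split_N(G)$ has the same value as $G$, and its weights have norm less than $1/N$. If a closed walk in it contains a copy of an edge $e$ with $w(e)_i\geq1/N$, then the walk resets $i$.
\end{lemma}
\begin{proof}
Let $x$ and $y$ be the accumulators along corresponding plays of $G$ and $\Split_N(G)$. We show that every edge $e$ preserves the equality $x\wedge1=(c+y)\wedge1$. If $i\in\rho(e)$, both sides become $0$ in entry $i$. If $c'_i=1$, both become $1$, since $x_i+w(e)_i\geq c_i+a(e)_i\geq1$. Otherwise both $x_i$ and $c_i+y_i$ increase by $w(e)_i$. Corresponding plays thus have equal payoffs.

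If $i\notin\rho'$, then $a(e)_i<1$, so $w(e)_i<1$ and $w(e)_i-a(e)_i<1/N$.

On a walk that does not reset $i$, each copy of an edge $e$ increases $c_i$ by exactly $a(e)_i$. If the walk is closed, all these numbers are zero, which means that $w(e)_i<1/N$.
\end{proof}

The second construction records which accumulators were recently reset, and keeps them at zero.

\begin{definition}[Phases]
For $0\leq j\leq k$, the game $\Phase_j(G)$ has as memory a \emph{label} $Z\subseteq[k]$ with $|Z|\leq j$, initially $\emptyset$. The copy of $e$ at $Z$ leads to $Z'=Z\cup\rho(e)$ if this set has at most $j$ elements. Otherwise it leads to $Z'=\emptyset$ and is called a \emph{restart}. Its weight is $w(e)[Z':=0]$.
\end{definition}

An accumulator enters the label only when it is reset. Hence:
\begin{quote}
(Z) The weight of an edge vanishes on the label of its target. Throughout a play, the accumulators in the current label are zero.
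\end{quote}

\begin{lemma}\label{lem:phase}
If $G$ has rank $j\leq k$ and $m$ edges, then $|\val(\Phase_j(\Split_N(G)))-\val(G)|\leq m/N$.
\end{lemma}
\begin{proof}
We compare accumulator $i$ after corresponding finite plays of $\Split_N(G)$ and of $\Phase_j(\Split_N(G))$. If $i$ is never reset, it never enters the label and the two values agree. Otherwise consider the suffix after the last reset of $i$. Entry $i$ of the weight is dropped on those edges whose target label contains $i$. As $i$ cannot enter the label again, these edges form an initial part $\gamma$ of the suffix.

Suppose that $\gamma$ is not empty. It contains no restart, so all accumulators that it resets lie in its last label. That label has at most $j$ elements and contains $i$, which $\gamma$ does not reset. Hence $\gamma$, and also its projection to $G$, resets fewer than $j$ accumulators. By (R) applied to $G$, it has at most $m$ occurrences of active edges, each of norm less than $1/N$. The two values therefore differ by at most $m/N$, and so do the payoffs. Lemma~\ref{lem:split} completes the proof.
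\end{proof}

We come to the central construction. Let $H$ be a game of the form $\Phase_j(G)$ and let $\delta>0$. An edge $e$ of $H$ is \emph{quiet} if $\|w(e)\|<\delta$ and $\rho(e)$ is contained in the label of its source. A quiet edge preserves the label, and by (Z) its resets have no effect. For a non-empty set $C$ of active quiet edges, let
\[
w(C)=\sum_{e\in C}w(e)\qquad\text{and}\qquad\lambda_C=\frac{\delta}{\|w(C)\|}.
\]

\begin{definition}[Acceleration]
The game $\Acc_\delta(H)$ has as memory a list of distinct active quiet edges, initially empty. The copy of an edge $e$ acts as follows.
\begin{enumerate}
\item If $e$ is not quiet, the list is emptied.
\item If $e$ is quiet and inactive, the list is unchanged.
\item If $e$ is quiet, active and not in the list, it is appended.
\item If $e$ is in the list, let $C$ consist of $e$ and all later entries. The weight of the copy is $w(e)+\lambda_Cw(C)$, and the list is emptied.
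\end{enumerate}
\end{definition}

In rule 4 the play has just closed a walk of weight $w(C)$, and it is charged for $\lambda_C$ further repetitions. All edges of $C$ have the current label, so (Z) also holds in $\Acc_\delta(H)$.

\begin{lemma}[Acceleration]\label{lem:acc}
If $H$ has $m$ edges, then $|\val(\Acc_\delta(H))-\val(H)|\leq\Delta$, where $\Delta=m(m+1)2^m\delta$.
\end{lemma}
\begin{proof}
Let $\sigma$ be a strategy of either player in $H$. We construct a strategy of the same player in $\Acc_\delta(H)$ such that each resulting play has a payoff within $\Delta$ of some play consistent with $\sigma$. Applied to Max this gives $\val(\Acc_\delta(H))\geq\val(H)-\Delta$, and applied to Min it gives the opposite bound.

\emph{Bookkeeping.} Besides the \emph{real} play in $\Acc_\delta(H)$, the player maintains a finite play $h$ of $H$ that is consistent with $\sigma$ and ends in the corresponding vertex. A \emph{type} is a pair $(C,\pi)$ of a non-empty set of active quiet edges and a priority of $H$. There are at most $m2^m$ types. For each type the player keeps a real number $B(C,\pi)$, initially $0$, subject to
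\begin{equation}\label{eq:box}
0\leq B(C,\pi)<\lambda_C+1.
\end{equation}
It counts repetitions that $h$ has made and the real play has not yet been charged for.

A \emph{detour} for $(h,B)$ consists of a closed walk $\gamma$ of quiet edges, such that $h\gamma$ is consistent with $\sigma$, and a non-zero vector $n$ of natural numbers indexed by types, such that
\begin{itemize}
\item[(a)] the total weight of $\gamma$ is $\sum_{C,\pi}n(C,\pi)\,w(C)$,
\item[(b)] each priority on $\gamma$ is at most $\pi$ for some type with $n(C,\pi)>0$, and
\item[(c)] $B+n$ satisfies \eqref{eq:box}.
\end{itemize}
Taking the detour replaces $(h,B)$ by $(h\gamma,B+n)$. This increases the sum of the entries of $B$ by at least $1$. After finitely many detours we therefore reach a pair that has none, and we call such a pair \emph{saturated}.

\emph{The strategy.} At her own vertices the player takes the copy of the edge $\sigma(h)$. Whenever either player takes a copy of an edge $e$, she appends $e$ to $h$. If rule 3 applied, she then takes detours until $(h,B)$ is saturated. If rule 4 applied with the set $C$, she subtracts $\lambda_C$ from $B(C,\pi)$. Here $\pi$ is the largest priority on the real play after the previous occurrence of $e$, up to and including the present one.

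\emph{The subtraction preserves \eqref{eq:box}.} Let $(h_0,B_0)$ be the saturated pair obtained just after $e$ was put on the list, and let $(h,B)$ be the pair just before the subtraction. Then $h=h_0\gamma$, and $\gamma$ is closed because both plays end in the target of $e$. The list was not emptied in between, so all edges of $\gamma$ are quiet and nothing was subtracted from $B$. The walk $\gamma$ consists of
\begin{itemize}
\item detours, whose vectors add up to $B-B_0$, and
\item edges of the real play, of priority at most $\pi$, among which the active ones are the elements of $C$, each occurring once.
\end{itemize}
Let $n$ be $B-B_0$ with the entry $(C,\pi)$ increased by $1$. Then $\gamma$ and $n$ satisfy (a) and (b). Since $(h_0,B_0)$ has no detour, $B_0+n$ violates \eqref{eq:box}. As $B$ satisfies \eqref{eq:box}, this means that $B(C,\pi)+1\geq\lambda_C+1$. So $B(C,\pi)\geq\lambda_C$, as required.

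\emph{Finite plays.} After every move, the total weight of $h$ minus that of the real play is
\[
\beta=\sum_{C,\pi}B(C,\pi)\,w(C).
\]
This follows from (a) and rule 4. Each summand is non-negative and has norm at most $(\lambda_C+1)\|w(C)\|\leq(m+1)\delta$, so $\beta\in[0,\Delta]^k$. In both games the resets of quiet edges have no effect. Accumulator $i$ therefore equals the total weight in entry $i$ since the last non-quiet edge that reset $i$, or since the start if there is none. Non-quiet edges are common to the two plays. Hence the two values of accumulator $i$ differ by the difference of two values of $\beta_i$, which is at most $\Delta$ in absolute value. If the plays end, their payoffs differ by at most $\Delta$.

\emph{Infinite plays.} If the real play is infinite, $h$ converges to an infinite play consistent with $\sigma$, obtained from the real play by inserting detours. Suppose that a priority $\pi'$ occurs in infinitely many detours. By (b), some $B(C,\pi)$ with $\pi\geq\pi'$ increases by at least $1$ infinitely often. By \eqref{eq:box} it also decreases infinitely often. Each decrease witnesses an occurrence of $\pi$ in the real play since the list was last emptied, so $\pi$ occurs there infinitely often. The largest priority seen infinitely often is thus the same in the two plays, and so is the payoff.
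\end{proof}

\begin{lemma}\label{lem:rank}
If $G$ has rank $j\leq k$ and $H=\Phase_j(G)$, then $\Split_N(\Acc_{1/N}(H))$ has rank $j+1$.
\end{lemma}
\begin{proof}
Suppose that a closed walk $\gamma$ contains an active edge and resets at most $j$ accumulators. The same is then true of its projections $\gamma_A$ to $\Acc_{1/N}(H)$ and $\gamma_H$ to $H$.

The walk $\gamma_H$ contains no restart. Otherwise follow it cyclically from just after a restart up to and including the next one. The label starts empty, so this part would reset more than $j$ accumulators. Hence the label never shrinks along $\gamma_H$. It is therefore a constant set $Z$ containing all resets of $\gamma_H$. Since $H$ has rank $j$ and $|Z|\leq j$, we get that $|Z|=j$ and that $\gamma_H$ resets all of $Z$.

Some edge of $\gamma_A$ has norm at least $1/N$. Otherwise all edges of $\gamma_H$ are quiet, and rule 4 is not used, since it adds a non-negative vector of norm $1/N$. The list would then never shrink along $\gamma_A$ and would grow at the active edge, which is impossible on a closed walk.

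This edge has weight at least $1/N$ in some entry $i$, and $i\notin Z$ by (Z). By Lemma~\ref{lem:split}, $\gamma$ resets $i$. It also resets the $j$ accumulators in $Z$, a contradiction.
\end{proof}

\begin{theorem}[Finite Approximation]\label{thm:finite}
For every accumulator game $G$ and rational $\eta>0$ there is an accumulator game $G^*$ without active edges such that $|\val(G^*)-\val(G)|\leq\eta$. Its construction accesses the weights of $G$ only through arithmetic operations and comparisons. The size of $G^*$ and the number of these operations are bounded by a computable function of $k$, $\eta$ and the size of the graph of $G$.
\end{theorem}
\begin{proof}
We may assume that the initial vertex is not terminal. Let $\theta=\eta/(2k+3)$ and $G_0=G$. For $j=0,\dots,k$, suppose that $G_j$ has rank $j$ and $m_j$ edges. Put
\[
H_j=\Phase_j(\Split_{\lceil m_j/\theta\rceil}(G_j)),\qquad G_{j+1}=\Split_{N_j}(\Acc_{1/N_j}(H_j)),
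\]
where $N_j=\lceil n_j(n_j+1)2^{n_j}/\theta\rceil$ and $n_j$ is the number of edges of $H_j$. By Lemmas~\ref{lem:split}--\ref{lem:acc} the value changes by at most $2\theta$, and by Lemma~\ref{lem:rank} the game $G_{j+1}$ has rank $j+1$.

Let $G_{k+1}$ have $m$ edges. By (R), each of its plays has at most $m$ occurrences of active edges. We obtain $G^*$ from $\Split_{\lceil m/\theta\rceil}(G_{k+1})$ by setting all weights to zero, which changes each payoff by at most $\theta$. The total error is at most $(2k+3)\theta=\eta$.

In every construction, the size of the memory is bounded in terms of $k$, $\theta$ and the size of the preceding game. Each number $a(e)_i$ in $\Split_N$ is found by $N$ comparisons. All other uses of the weights are comparisons, sums, differences, products and divisions by the positive numbers $\|w(C)\|$.
\end{proof}

The accumulators of $G^*$ are always zero, so it has finitely many possible payoffs, all rational. Whether Max can guarantee a given one is a finite parity game. Hence $\val(G^*)$ is a rational number that can be computed from $G^*$.

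\begin{example}
Consider a quiet loop of weight $(p,q)$ with $0<q<p<\delta$. After acceleration, every second traversal is charged an additional $(\delta,\delta q/p)$. The first accumulator now reaches $1$ within $2\lceil1/\delta\rceil$ traversals, however small $p$ is. The second may still grow arbitrarily slowly. If an outer cycle resets only the first accumulator, that cycle is treated in the next round. This is how quotients and products of weights arise.
\end{example}

\section{Parameter Synthesis for Guarded Games}\label{sec:param}
The bounds of Theorem~\ref{thm:finite} do not depend on the weights, so the construction can be carried out for all weights at once.

\begin{lemma}\label{lem:uniform}
Let all data of an accumulator game be given except for the weights, and let $G[w]$ be the game with weights $w$. For rational $\eta>0$ one can compute a step function $f$ such that $|f(w)-\val(G[w])|\leq\eta$ for all non-negative $w$.
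\end{lemma}
\begin{proof}
Run the construction of Theorem~\ref{thm:finite} with the entries of $w$ as indeterminates, and branch on the outcome of each comparison. The number of operations is bounded, so this gives a finite tree. All quantities on a branch are rational functions of $w$, and the inputs that follow the branch form a semialgebraic set. They all produce the same game $G^*$. Let $f$ be $\val(G^*)$ on this set.
\end{proof}

In an accumulator game \emph{with delays}, each edge also has a rate $r(e)\in\Rpos^k$. The player who takes $e$ chooses $\tau\geq0$, and $w(e)+\tau r(e)$ is added. Here $\val$ denotes the supremum of the payoffs that Max can guarantee. We remove delays by rounding cumulative sums, as in the digitization of timed words \cite{HMP}.

\begin{lemma}\label{lem:delay}
Lemma~\ref{lem:uniform} also holds for games with delays, with $f$ a step function of the weights and the rates.
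\end{lemma}
\begin{proof}
Payoffs depend only on $x\wedge1$, so we may replace each increment $u$ by $u\wedge1$. Consider an edge with weight $w$ and rate $r$. Let $\tau_1\leq\dots\leq\tau_k$ be the numbers $\max(0,(1-w_i)/r_i)$ in increasing order, where we take $0$ if $r_i=0$. Put $\tau_0=0$ and $u_l=(w+\tau_lr)\wedge1$. The map $\tau\mapsto(w+\tau r)\wedge1$ is affine between consecutive $\tau_l$ and constant after $\tau_k$. Choosing a delay thus amounts to choosing a point on one of the $k$ segments $[u_{l-1},u_l]\subseteq[0,1]^k$.

For an integer $N\geq1$, write the points of such a segment as $u_{l-1}+\frac\xi N(u_l-u_{l-1})$ with $\xi\in[0,N]$. Let $G_N$ be the game in which $\xi$ must be an integer. It is an accumulator game without delays, with $k(N+1)$ parallel edges for each of the $m$ original edges. Its weights are semialgebraic functions of the original weights and rates.

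A strategy of either player in $G_N$ can be used in the game with delays as follows. The player copies her own moves. For each segment she keeps a remainder $\zeta\in[0,1)$, initially $0$. When the opponent chooses $\xi$ on that segment, she reports the move $\lfloor\xi+\zeta\rfloor\in\{0,\dots,N\}$ to her strategy and replaces $\zeta$ by the fractional part of $\xi+\zeta$. Over any interval of the play, the sums of the true and the reported values on one segment differ by less than $1$. The accumulators of the two plays therefore differ by at most $mk/N$, and the priorities are the same. Using this for both players shows that the two values differ by at most $mk/N$.

Take $N\geq2mk/\eta$ and apply Lemma~\ref{lem:uniform} to $G_N$ with precision $\eta/2$. Composing the resulting step function with the semialgebraic weights of $G_N$ gives $f$.
\end{proof}

We can now prove the main result.

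\begin{theorem}[Computability]\label{thm:main}
Given a guarded game and rationals $\eps_1<\eps_2$, one can compute a semialgebraic set $V$ of valuations such that
\[
\Win_{\eps_1}\subseteq V\subseteq\Win_{\eps_2}.
\]
\end{theorem}
\begin{proof}
We may assume that some guard contains an atom, since otherwise the game is a finite parity game. Choose an integer $M>1+\max(|\eps_1|,|\eps_2|)$. We build an accumulator game with delays, $G[v]$, in which Max is the controller.

For each atom $\alpha$ that compares $x_i$ with $b$, there is an accumulator $y_\alpha$ holding $x_i/(Mb)$. Its weights and rates are those of $x_i$ divided by $Mb$, so they are semialgebraic functions of the admissible valuation $v$. Define
\[
z_\alpha=\begin{cases}M\min(y_\alpha,1)-1&\text{if $\alpha$ is $x_i\leq b$,}\\ 1-M\min(y_\alpha,1)&\text{if $\alpha$ is $x_i\geq b$.}\end{cases}
\]
Let $|\eps|<M-1$. With tolerance $\eps$, an atom $\alpha$ on an edge of the controller holds iff $z_\alpha\leq\eps$. On an edge of the environment it holds iff $z_\alpha\leq-\eps$.

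In $G[v]$, a player may take any outgoing edge $e$ with any delay, and the increments are added. At a new intermediate vertex the opponent then has two options.
\begin{itemize}
\item He \emph{accepts}. The accumulators belonging to variables in $\rho(e)$ are reset, and the play continues at the target of $e$.
\item He \emph{challenges} an atom $\alpha$ of the guard. The play ends with payoff $\frac12-\frac{z_\alpha}{2M}$ if $e$ is an edge of the controller, and $\frac12+\frac{z_\alpha}{2M}$ otherwise.
\end{itemize}
These edges have weight and rate zero and the priority of $e$. At each original vertex the owner may also resign, with payoff $0$ if Max resigns and $1$ if Min does. All payoffs meet the requirements of an accumulator game.

Put $\kappa(\eps)=\frac12-\frac\eps{2M}\in(0,1)$. A challenge to the controller pays at least $\kappa(\eps)$ iff the atom holds. A challenge to the environment pays at most $\kappa(\eps)$ iff the atom holds. We claim that
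\begin{equation}\label{eq:sandwich}
v\in\Win_\eps\implies\val(G[v])\geq\kappa(\eps),\qquad\qquad\val(G[v])>\kappa(\eps)\implies v\in\Win_\eps.
\end{equation}
For the first implication, Max follows a winning strategy, accepts legal moves and challenges a violated atom of any illegal move. Every finite play then pays at least $\kappa(\eps)$. Every infinite play is legal and pays $1$.

For the second, take a strategy of Max that guarantees more than $\kappa(\eps)$. It never resigns. It makes no illegal move, since Min could challenge it, and it challenges no legal move. All its infinite plays satisfy the parity condition. It therefore wins the guarded game.

By Lemma~\ref{lem:delay} we can compute a step function $f$ on the admissible valuations that differs from $\val(G[v])$ by less than $(\kappa(\eps_1)-\kappa(\eps_2))/2$. Let $V$ be the set where $f\geq(\kappa(\eps_1)+\kappa(\eps_2))/2$. Both inclusions follow from \eqref{eq:sandwich}.
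\end{proof}

With $\eps_1=0$, the set $V$ misses no winning valuation. With $\eps_2=0$, every valuation in $V$ is winning in the exact game, and $V$ contains all those that win with a relative safety margin of $|\eps_1|$.

The theorem also applies to branching-time properties. Extend the modal $\mu$-calculus in positive normal form with resets and with atoms $x_i\leq b$ and $x_i\geq b$ for positive bounds $b$. This logic expresses weight-bounded until under both path quantifiers. Its evaluation game \cite{EJ} on a system is a guarded game in which each atom guards an edge of the controller. Tolerance $\eps$ replaces a formula $\phi$ by its $\eps$-expansion $\phi^\eps$ in the sense of \cite{FLM}. So for rational $\eps>0$ one can compute a set that contains every admissible valuation satisfying $\phi$, and only valuations satisfying $\phi^\eps$.

\begin{example}
Non-negativity of the weights cannot simply be dropped. With weights $\pm1$, a counter of a two-counter machine with value $n$ can be stored as $x=n+1$ and tested by the guards $x\leq1$ and $x\geq2$. A tolerance of $1/4$ does not affect these tests, so Theorem~\ref{thm:main} would decide halting.
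\end{example}

\section{Branching Simulation Distances for Parametric Multi-Weighted Structures}\label{sec:dist}
We return to Definition~\ref{def:sim}. Both the specification and the system may be parametric, and their cycles are arbitrary. All valuations in this section are admissible.

\begin{lemma}\label{lem:simgame}
For states $s$ and $t$ one can construct a guarded game with $\Win_\eps=\{v\mid s\leq^v_\eps t\}$ for all $\eps\geq0$.
\end{lemma}
\begin{proof}
The case $\lab(s)\neq\lab(t)$ is trivial. Otherwise the game has zero rates and is played in rounds. A round starts in a pair $(s,t)$ of equally labelled states, where the environment chooses $s\to_bs'$. The controller then follows transitions from $t$ one at a time, and their weights are added.

At the start of the round and after each transition she may \emph{finish}, provided the current state $t'$ has the label of $s'$. This edge has the guard $\bigwedge_{i\in\obs(b)}(x_i\leq b_i\wedge x_i\geq b_i)$, resets $\obs(b)$ and leads to $(s',t')$. If she does not finish after a transition, she must declare $t'$ intermediate, which requires $\lab(t')=\lab(s)$. The environment then either demands a further transition or \emph{interrupts}, which resets $J$ and leads to $(s,t')$. Finishing and interrupting have priority $2$, and all other edges have priority $1$.

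Given an $\eps$-simulation $R$, the controller follows the sequences that it provides. Each round ends after finitely many moves in a triple of $R$, so she wins.

Conversely, let $R$ consist of the triples $(s,t,x)$ from which she wins. Given such a triple and $s\to_bs'$, let her winning strategy play against an environment that never interrupts. She cannot get stuck or stay in the round forever, so she produces a sequence satisfying condition 1. The triples in conditions 2 and 3 are reached by plays consistent with her strategy, and hence belong to $R$.
\end{proof}

\begin{theorem}[Computability of the Distance]\label{thm:dist}
Given a specification state $s$ and a system state $t$, the following can be computed.
\begin{enumerate}
\item For rationals $0\leq\eps_1<\eps_2$, a semialgebraic set $V$ with $\{v\mid s\leq^v_{\eps_1}t\}\subseteq V\subseteq\{v\mid s\leq^v_{\eps_2}t\}$.
\item The set $\{v\mid d_v(s,t)<\infty\}$, which is semialgebraic.
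\item For rationals $\eta,M>0$, a step function that is within $\eta$ of $\min(d_v(s,t),M)$ for all $v$.
\item Whether $d^*=\inf_vd_v(s,t)$ is finite and, if so, for rational $\eta>0$, a rational within $\eta$ of $d^*$ and a rational valuation $v$ with $d_v(s,t)\leq d^*+\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Item 1 follows from Lemma~\ref{lem:simgame} and Theorem~\ref{thm:main}.

For item 2, multiply all targets by a fresh parameter $z$, and apply item 1 with tolerances $1$ and $2$ to obtain a set $V$ of pairs $(v,z)$. An $\eps$-simulation under $v$ is a $1$-simulation under $(v,(1+\eps)/2)$. A $2$-simulation under $(v,z)$ is a $\max(1,3z)$-simulation under $v$. The required set is therefore the projection of $V$.

For item 3, let $V_n$ be given by item 1 for the tolerances $n\eta$ and $(n+1)\eta$, where $n\geq0$. Let $n(v)$ be the least $n$ with $v\in V_n$. If there is none, the distance is infinite and we put $n(v)=\infty$. Otherwise
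\begin{equation}\label{eq:step}
(n(v)-1)\eta\leq d_v(s,t)\leq(n(v)+1)\eta.
\end{equation}
The function $\min(n(v)\eta,M)$ depends on finitely many of the sets $V_n$ and has the required precision.

For item 4, finiteness is decided by item 2. If $d^*$ is finite, search for the least $n$ with $V_n\neq\emptyset$. By \eqref{eq:step}, $|d^*-n\eta|\leq\eta$. Compute an algebraic point $v\in V_n$ and, for a small rational $\theta>0$, a rational valuation $v'$ with $v\leq v'\leq(1+\theta)v$. Let $D$ bound the degrees of the weight expressions. Since their coefficients are non-negative, passing from $v$ to $v'$ changes every ratio $x_i/b_i$ along a fixed play by a factor between $(1+\theta)^{-D}$ and $(1+\theta)^D$. Choose $\theta$ with
\[
((1+\theta)^D-1)\,(1+(n+1)\eta)\leq\eta.
\]
A strategy that wins under $v$ with tolerance $(n+1)\eta$ then wins under $v'$ with tolerance $(n+2)\eta$. Hence $d_{v'}(s,t)\leq d^*+3\eta$, and it remains to replace $\eta$ by $\eta/3$.
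\end{proof}

In the setting of \cite{FLM}, the good valuations are described exactly and by linear inequalities. With two weights, both properties fail. The reduction below uses Hilbert's tenth problem, as does the undecidability proof in \cite{FSSW}.

\begin{proposition}
Let $k=2$, and let $J=\emptyset$ or $J=\{1,2\}$. It is undecidable whether $s\leq^v_0t$ for some $v$. Moreover, the set $V$ in Theorem~\ref{thm:dist}(1) cannot always be a Boolean combination of linear inequalities.
\end{proposition}
\begin{proof}
Let $\Gamma(b,u)$ consist of the transitions $s\to_bs'$, $t\to_ut$ and $t\to_{(0,0)}t'$, with $\lab(s)=\lab(t)\neq\lab(s')=\lab(t')$. Then $s\leq^v_\eps t$ iff some $n\in\mathbb N$ satisfies $|nu_i-b_i|\leq\eps b_i$ for $i=1,2$. This is clearly necessary. For sufficiency, take the triples $(s,t,lu)$ with $0\leq l\leq n$, together with $(s',t',0)$.

For $\eps=0$, the gadgets
\[
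\Gamma((p,p),(1,1)),\quad\Gamma((p,1),(1,1)),\quad\Gamma((r,1),(p+q,1)),\quad\Gamma((p,r),(1,q))
\]
express, respectively, $p\in\mathbb N$, $p=1$, $r=p+q$, and $p\in\mathbb N\wedge r=pq$. To express a conjunction, give the gadgets disjoint labels. Add two initial states with a common fresh label, and join them to the respective sides of each gadget by transitions of weight $(1,1)$. We can thus encode the solvability of polynomial equations in positive integers, which is undecidable \cite{Mat}.

For the second claim, take $\Gamma((p,r),(1,p))$ with $\eps_1=0$ and $\eps_2=1/2$. Then $V$ contains $(n,n^2)$ for all integers $n\geq1$, and every $(p,r)\in V$ satisfies $r\leq3p^2$. If $V$ were a finite union of convex sets, one of them would contain some $(a,a^2)$ and also $(n,n^2)$ for some $n>10a$. It would then contain $(2a,2a^2+an)$, which violates $r\leq3p^2$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conc}
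We have shown that the winning valuations of a turn-based parity game with non-negative, resettable, parametric weights and positive bounds can be computed up to any positive gap in relative tolerance. No bound on the parameters and no condition on cycles is needed. In particular, the least multi-weighted branching simulation distance can be approximated to any precision, and a nearly optimal valuation can be found.

Each round in the proof of Theorem~\ref{thm:finite} costs an exponential, so our bound for guarded games is a tower whose height is linear in the number of atoms. We do not know whether the problem has elementary complexity. Our proof also leaves open guards that compare two accumulators with each other, and weights of both signs when the accumulators are confined to a bounded range.

\begin{thebibliography}{99}
\bibitem{AHV} R. Alur, T. A. Henzinger, M. Y. Vardi: \emph{Parametric real-time reasoning}. STOC 1993.
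\bibitem{AR} B. Aminof, S. Rubin: \emph{First-cycle games}. Information and Computation 254, 2017.
\bibitem{Andre} \'E. Andr\'e: \emph{What's decidable about parametric timed automata?} arXiv:1907.01721.
\bibitem{ALR} \'E. Andr\'e, D. Lime, O. H. Roux: \emph{Dense integer-complete synthesis for bounded parametric timed automata}. arXiv:2310.09109.
\bibitem{BPR} S. Basu, R. Pollack, M.-F. Roy: \emph{Algorithms in Real Algebraic Geometry}. Second edition, Springer, 2006.
\bibitem{BDGORW} T. Brihaye, L. Doyen, G. Geeraerts, J. Ouaknine, J.-F. Raskin, J. Worrell: \emph{Time-bounded reachability for monotonic hybrid automata: complexity and fixed points}. ATVA 2013.
\bibitem{CD} T. Colcombet, L. Daviaud: \emph{Approximate comparison of distance automata}. STACS 2013.
\bibitem{CL} T. Colcombet, C. L\"oding: \emph{Regular cost functions over finite trees}. LICS 2010.
\bibitem{DPP} M. B. Dahlsen-Jensen, L. Petrucci, J. van de Pol: \emph{State-space abstractions for parametric timed games}. arXiv:2606.21516.
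\bibitem{EM} A. Ehrenfeucht, J. Mycielski: \emph{Positional strategies for mean payoff games}. International Journal of Game Theory 8, 1979.
\bibitem{EJ} E. A. Emerson, C. S. Jutla: \emph{Tree automata, mu-calculus and determinacy}. FOCS 1991.
\bibitem{FK} D. Fischer, \L. Kaiser: \emph{Model checking the quantitative $\mu$-calculus on linear hybrid systems}. arXiv:1209.1738.
\bibitem{FLM} L. Foshammer, K. G. Larsen, A. Mariegaard: \emph{Weighted branching simulation distance for parametric weighted Kripke structures}. SynCoP 2016, arXiv:1608.00657.
\bibitem{FSSW} M. Fr\"anzle, M. Shirmohammadi, M. Swaminathan, J. Worrell: \emph{Costs and rewards in priced timed automata}. ICALP 2018, arXiv:1803.01914.
\bibitem{HKPV} T. A. Henzinger, P. W. Kopke, A. Puri, P. Varaiya: \emph{What's decidable about hybrid automata?} Journal of Computer and System Sciences 57, 1998.
\bibitem{HMP} T. A. Henzinger, Z. Manna, A. Pnueli: \emph{What good are digital clocks?} ICALP 1992.
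\bibitem{JLS} M. Jurdzi\'nski, R. Lazi\'c, S. Schmitz: \emph{Fixed-dimensional energy games are in pseudo-polynomial time}. ICALP 2015, arXiv:1502.06875.
\bibitem{Martin} D. A. Martin: \emph{Borel determinacy}. Annals of Mathematics 102, 1975.
\bibitem{Mat} Y. Matiyasevich: \emph{Hilbert's Tenth Problem}. MIT Press, 1993.
\bibitem{TFL} C. Thrane, U. Fahrenberg, K. G. Larsen: \emph{Quantitative analysis of weighted transition systems}. Journal of Logic and Algebraic Programming 79, 2010.
\bibitem{VO} I. Vialard, J. Ouaknine: \emph{Approximating the value of time-bounded weighted timed games}. arXiv:2610.21487.
\end{thebibliography}
\end{document}
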